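# A Bijective Proof of Duality in Submodular Risk Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the duality theorem for allocating finitely many trades between two portfolios with normalized submodular costs. This is the real-valued form of Edmonds's intersection theorem and the central result in Ghamami and Glasserman (2019). We write optimal cost attributions in closed form, as expected incremental costs along a random ordering of the trades, and verify them by swapping two adjacent trades. The proof uses no linear programming duality, separation, compactness, uncrossing, or induction on the set of trades. The same calculation shows that these attributions identify the smallest and largest optimal allocations. The published allocation rule is asserted for all optimal attributions, but it can fail when there are ties. We give a counterexample and determine exactly when it holds.

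**Keywords:** submodular intersection • risk allocation • random orderings

## 1. Introduction

This paper concerns the duality between allocating trades to portfolios and attributing costs to trades.

In the model of Ghamami and Glasserman (2019), a derivatives dealer divides a finite set $S$ of trades between two channels, such as a clearinghouse and the bilateral market. The channels charge margin according to set functions $F$ and $G$, so the dealer's least cost is

$$c=\min_{A\subseteq S}\{F(A)+G(S\setminus A)\}.\tag{1}$$

Their proposition 3.1 makes two assertions about normalized submodular costs. The first is a min–max formula. Split each of $F(S)$ and $G(S)$ into per-trade charges that overcharge no set of trades, and let every trade pay the smaller of its two charges. Then $c$ is the largest total that can be collected. The second is an allocation rule. Given maximizing charges, send every trade to its cheaper channel, breaking all ties the same way. The result is asserted to solve (1).

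We prove the formula in full generality, together with the rule for an explicit choice of charges. The rule needs a qualification, because it is false for some maximizing charges. We show that it holds precisely for those with the fewest ties.

Our construction draws an ordering of the trades at random, with probability inversely proportional to the product of the excess costs of its nonoptimal initial segments. Each trade is charged its expected incremental cost in each channel. In the difference between its two charges, all terms cancel except those arising when the trade comes first or last. Both the formula and the rule can be read off from what remains.

The formula is due to Edmonds (1970). Ghamami and Glasserman quote it from Fujishige (2005) and Schrijver (2003), and they base the rule on Fujishige's minimum-norm lemma. Other routes use the sandwich theorem of Frank (1982) or the convex extension of Lovász (1983). We compare these proofs with ours in Section 3.3.

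Our ingredients also have precedents. Incremental cost vectors go back to Edmonds (1970) and Shapley (1971). Weber (1988) proved by induction that every core vector of a game is an average of such vectors, and Derks (1992) proved this by separation. Products of reciprocals along an ordering are the summands of the Hepp bound (Panzer 2019, definition 2.4), and Borinsky (2020) uses them as sampling weights. They are also instances of Wachspress coordinates (Warren 1996, Ju et al. 2005). Indeed, when the objective in (1) is strictly submodular and its minimizers are $\emptyset$ and $S$, our identity (7) amounts to the known fact that these coordinates reproduce a point of a polytope from its vertices. Our contribution is the general identity, its proof by a swap, and its use to obtain the duality theorem. We know of no earlier proof along these lines.

Section 2 proves two standard preliminary facts. Section 3 contains the main proof and the treatment of ties. Section 4 applies the construction to a market with several dealers, with the proof given in an appendix. None of our proofs relies on a cited result.

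## 2. Cost Attributions

Let $S=\{1,\dots,N\}$. A function $f:2^S\to\mathbb R$ is *normalized* if $f(\emptyset)=0$ and *submodular* if

$$f(A\cup B)+f(A\cap B)\le f(A)+f(B)\quad\text{for all }A,B\subseteq S.$$

Throughout, $F$ and $G$ have both properties. They need not be monotone or nonnegative. Write $x(A)=\sum_{i\in A}x_i$ and $a\wedge b=\min(a,b)$. The *attributions* of $f$ form the convex set

$$B(f)=\{x\in\mathbb R^S:\ x(S)=f(S),\ x(A)\le f(A)\text{ for all }A\subseteq S\}.$$

### 2.1. A Lower Bound

For vectors $x$ and $y$, put

$$A_0(x,y)=\{i:x_i<y_i\},\qquad A_1(x,y)=\{i:x_i\le y_i\}.$$

If $x\in B(F)$, $y\in B(G)$, and $A\subseteq S$, then

$$\sum_{i\in S}x_i\wedge y_i\ \le\ x(A)+y(S\setminus A)\ \le\ F(A)+G(S\setminus A).\tag{2}$$

The first inequality is an equality exactly when $A_0(x,y)\subseteq A\subseteq A_1(x,y)$.

### 2.2. Incremental Costs

A *prefix* of an ordering $\pi$ of $S$ is the set of its first $k$ trades, for some $0\le k\le N$. Let $L_i=L_i(\pi)$ be the set of trades before $i$, and let $U_i=L_i\cup\{i\}$. Define

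$$x_i^\pi=F(U_i)-F(L_i),\qquad y_i^\pi=G(S\setminus L_i)-G(S\setminus U_i).\tag{3}$$

**Lemma 2.1** (Edmonds 1970, Shapley 1971). *We have $x^\pi\in B(F)$ and $y^\pi\in B(G)$. If $A$ is a prefix of $\pi$, then $x^\pi(A)=F(A)$ and $y^\pi(S\setminus A)=G(S\setminus A)$.*

**Proof.** The equalities follow by telescoping. For any $A\subseteq S$ and $i\in A$, submodularity applied to $A\cap U_i$ and $L_i$ gives $x_i^\pi\le F(A\cap U_i)-F(A\cap L_i)$. Summing over $i\in A$ gives $x^\pi(A)\le F(A)$. The vector $y^\pi$ is the same construction for $G$ with the ordering reversed. □

## 3. Risk Allocation: A Single Dealer

### 3.1. Optimal Attributions

Call a set *optimal* if it attains the minimum in (1).

**Proposition 3.1.** *Let $F$ and $G$ be normalized submodular functions on the subsets of a finite set $S$. Then*

$$\min_{A\subseteq S}\{F(A)+G(S\setminus A)\}=\max\Big\{\sum_{i\in S}x_i\wedge y_i:\ x\in B(F),\ y\in B(G)\Big\}.\tag{4}$$

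(i) *The pair $(x^*,y^*)$ in (6) below attains the maximum, and $A_0(x^*,y^*)$ and $A_1(x^*,y^*)$ are both optimal.*

(ii) *Every maximizing pair $(x,y)$ and every optimal set $A$ satisfy $A_0(x,y)\subseteq A\subseteq A_1(x,y)$. In particular, if $x_i\ne y_i$ for all $i$, then $A_0(x,y)=A_1(x,y)$ is the unique optimal set.*

**Proof.** Let $h(A)=F(A)+G(S\setminus A)-c\ge0$ be the excess cost of $A$. Choose a chain $\mathcal C=\{M_0\subset\dots\subset M_r\}$, $r\ge0$, of optimal sets to which no further optimal set can be added. Call an ordering *admissible* if every member of $\mathcal C$ is a prefix. Such an ordering lists the blocks $M_0,\ M_1\setminus M_0,\ \dots,\ S\setminus M_r$ in turn, each in any order. Its other prefixes have $h>0$, by the maximality of $\mathcal C$.

Draw an admissible ordering $\pi$ with probability proportional to

$$w(\pi)=\prod_{\substack{A\text{ a prefix of }\pi\\ A\notin\mathcal C}}\frac1{h(A)},\tag{5}$$

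and set

$$x^*=E[x^\pi],\qquad y^*=E[y^\pi].\tag{6}$$

By Lemma 2.1, $x^*\in B(F)$ and $y^*\in B(G)$. We claim that

$$x_i^*-y_i^*=h(S)\,P(i\text{ is last})-h(\emptyset)\,P(i\text{ is first}).\tag{7}$$

By (3), the left side is $E[h(U_i)]-E[h(L_i)]$, and prefixes in $\mathcal C$ contribute zero. Swapping $i$ with its successor in $\pi$ gives an ordering $\pi'$ that differs in just one prefix: $U_i(\pi)$ is replaced by $L_i(\pi')$. If either ordering is admissible and its unshared prefix is outside $\mathcal C$, then $\mathcal C$ consists of shared prefixes, so the same is true of the other ordering. The swap is therefore a bijection from the admissible orderings with $i$ not last and $U_i\notin\mathcal C$ to those with $i$ not first and $L_i\notin\mathcal C$. Moreover,

$$w(\pi)\,h(U_i(\pi))=w(\pi')\,h(L_i(\pi')),$$

since each side is the product of $1/h$ over the shared prefixes outside $\mathcal C$. These terms cancel in pairs, leaving (7).

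If $M_0$ is empty, then $h(\emptyset)=0$. Otherwise $h(\emptyset)>0$, and the trades that can come first are those in $M_0$. In both cases $h(\emptyset)P(i\text{ is first})$ is positive exactly for $i\in M_0$. Likewise, $h(S)P(i\text{ is last})$ is positive exactly for $i\notin M_r$. As $M_0\subseteq M_r$, (7) gives

$$A_0(x^*,y^*)=M_0,\qquad A_1(x^*,y^*)=M_r.$$

For this pair and $A=M_0$, the first inequality in (2) is thus an equality. So is the second, by Lemma 2.1, because $M_0$ is a prefix of every admissible ordering. This proves (4) and (i). Finally, (4) forces equality in (2) for every maximizing pair and every optimal set, which is (ii). □

Parts (i) and (ii) together show that $M_0$ and $M_r$ are the smallest and largest optimal sets.

The other usual forms of (4) follow at once. Inequality (2) does not use the constraints $x(S)=F(S)$ and $y(S)=G(S)$, so these may be dropped. If $F$ and $G$ are increasing, then $x^*,y^*\ge0$ by (3), so nonnegativity may be imposed.

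### 3.2. An Example and the Role of Ties

Let $N=2$, and let $F$ and $G$ be portfolio standard deviations under the covariance matrices

$$\Sigma_F=\begin{pmatrix}9&0\\0&16\end{pmatrix},\qquad\Sigma_G=\begin{pmatrix}4&8\\8&16\end{pmatrix}.$$

Both functions are increasing and submodular, with the following values.

| $A$ | $\emptyset$ | $\{1\}$ | $\{2\}$ | $S$ |
|---|---|---|---|---|
| $F(A)$ | 0 | 3 | 4 | 5 |
| $G(A)$ | 0 | 2 | 4 | 6 |
| $F(A)+G(S\setminus A)$ | 6 | 7 | 6 | 5 |
| $h(A)$ | 1 | 2 | 1 | 0 |

Here $\mathcal C=\{S\}$, and the orderings $(1,2)$ and $(2,1)$ have probabilities $1/3$ and $2/3$. Hence

$$x^*=\tfrac13(3,2)+\tfrac23(1,4)=(\tfrac53,\tfrac{10}3),\qquad y^*=(2,4).$$

The difference is $(-1/3,-2/3)$, in agreement with (7), and both trades are correctly sent to $F$.

The pair $x=(2,3)$, $y=(2,4)$ also attains the maximum of 5. However, $A_0(x,y)=\{2\}$ costs 6. Interchanging the channels gives a maximizing pair for which $A_1$ fails. Thus the last sentence of proposition 3.1 in Ghamami and Glasserman (2019) is false for arbitrary maximizing pairs. The lemma cited for it (Fujishige 2005, lemma 7.4) concerns a minimum-norm point, which $x-y$ need not be.

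The next result identifies all pairs for which that sentence is true. A *tie* is a trade with $x_i=y_i$.

**Proposition 3.2.** *Under the assumptions of Proposition 3.1, let $(x,y)$ be a maximizing pair. Then $A_0(x,y)$ and $A_1(x,y)$ are both optimal if and only if no maximizing pair has fewer ties. This holds throughout the relative interior of the set of maximizing pairs.*

**Proof.** By Proposition 3.1(ii),

$$A_0(x,y)\subseteq M_0\subseteq M_r\subseteq A_1(x,y).$$

So there are at least $|M_r\setminus M_0|$ ties, and $(x^*,y^*)$ attains this number. The pair $(x,y)$ attains it exactly when $A_0(x,y)=M_0$ and $A_1(x,y)=M_r$. Because $M_0$ and $M_r$ are the smallest and largest optimal sets, this is equivalent to the optimality of both $A_0(x,y)$ and $A_1(x,y)$.

The maximizing pairs form a convex set, since the objective is concave. A point of its relative interior can be written as $(x,y)=\lambda(x^*,y^*)+(1-\lambda)(x',y')$, with $0<\lambda<1$ and $(x',y')$ maximizing. By Proposition 3.1(ii), $x'\le y'$ on $M_0$ and $x'\ge y'$ outside $M_r$. The same inequalities are strict for $(x^*,y^*)$, so $(x,y)$ has no ties outside $M_r\setminus M_0$. □

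### 3.3. Comparison with Earlier Proofs

The polyhedral proof (Edmonds 1970; Schrijver 2003, chapter 46) uses linear programming duality, reduces a dual solution to two chains, and applies total unimodularity. Proofs through the sandwich theorem (Frank 1982, Lovász 1983) first obtain an additive function between a supermodular and a submodular function, by induction or by convex separation, and then convert it into a pair of attributions. These arguments yield some maximizing pair. As the example shows, the allocation rule then needs a further argument.

The simplest earlier route to both conclusions that we know is the minimum-norm method of Fujishige (1980, 2005); see also Bach (2013) and, for two functions, Jegelka et al. (2013). It is also short. Beyond the facts in Section 2, it has three steps:

1. Obtain a closest pair of points in $B(F)$ and $B(G)$ by compactness.
2. Derive the first-order optimality condition for that pair.
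3. Show that the level sets of $x-y$ are tight, either from the optimality of the greedy algorithm or by an exchange argument on the lattice of tight sets.

Our proof replaces these steps with the cancellation in (7). It introduces no auxiliary optimization problem, uses only finite sums and products, and invokes submodularity once, in Lemma 2.1. It also gives a formula for the attributions.

That formula is not an efficient algorithm for (1), since it involves $c$ and up to $N!$ orderings. Nor does it give Edmonds's additional conclusion that integer costs admit integer maximizers. Neither property is asserted in the proposition of Ghamami and Glasserman.

## 4. Systemwide Optimization

The random ordering also yields the multidealer results of Ghamami and Glasserman (2019, lemma 5.1 and proposition 5.1). Their proofs call on two further theorems, describing the sums and the vertices of base polyhedra. Neither is needed here.

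Suppose dealer $k\in\{1,\dots,K\}$ participates in the trades $S_k\subseteq S$. Its costs $F_k(A)$ and $G_k(A)$ depend only on $A\cap S_k$. Put $F=\sum_kF_k$ and $G=\sum_kG_k$. Let $c_k$ and $c_{sys}$ be the values of (1) for $(F_k,G_k)$ and $(F,G)$, and let $c_{tot}=\sum_kc_k$.

In the sequential protocol, dealer $k$ takes the allocation of $C_{k-1}=S_1\cup\dots\cup S_{k-1}$ as given and allocates its remaining trades to minimize its own total cost. Call that cost $\bar c_k$, and let $c_{seq}=\sum_k\bar c_k$. Define

$$\Delta(f,g)=\min_{x\in B(f),\,y\in B(g)}\frac12\sum_{i\in S}|x_i-y_i|,\qquad
\delta_k(C)=\max_{x\in B(F_k),\,y\in B(G_k)}\sum_{i\in C\cap S_k}|x_i-y_i|.$$

Finally, let $D=\sum_k\Delta(F_k,G_k)$, which is the least value of $\frac12\sum_{k,i}|x_i^k-y_i^k|$ over $x^k\in B(F_k)$ and $y^k\in B(G_k)$.

**Proposition 4.1.** *If all $F_k$ and $G_k$ are normalized and submodular, then*

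$$c_{sys}=\max\Big\{\sum_{i\in S}\Big(\sum_{k:\,i\in S_k}x_i^k\Big)\wedge\Big(\sum_{k:\,i\in S_k}y_i^k\Big):\ x^k\in B(F_k),\ y^k\in B(G_k)\text{ for all }k\Big\},\tag{8}$$

$$c_{tot}\le c_{sys}=c_{tot}+D-\Delta(F,G)\le c_{tot}+D,\tag{9}$$

$$c_{tot}\le c_{seq}\le c_{tot}+\sum_{k=2}^K\delta_k(C_{k-1}).\tag{10}$$

*The maximum in (8) is attained by charging every dealer its expected incremental costs along one common random ordering.*

## 5. Concluding Remarks

For two channels with normalized submodular costs, optimal attributions can be written down and checked directly. Like the Shapley value, they are averages of incremental costs over orderings. The weights (5) leave only the endpoint terms in (7), and the signs of these terms identify the smallest and largest optimal allocations.

## Appendix. Proof for Section 4

**Proof of Proposition 4.1.** First, attributions of $F_k$ vanish outside $S_k$. Indeed, if $x\in B(F_k)$ and $i\notin S_k$, then

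$$0=F_k(S)-F_k(S\setminus\{i\})\le x_i\le F_k(\{i\})=0.$$

The same holds for $G_k$, so the inner sums in (8) may run over all $k$.

For any feasible choice in (8), $\sum_kx^k\in B(F)$ and $\sum_ky^k\in B(G)$, so (2) bounds the objective by $c_{sys}$. Now take the random ordering constructed for $(F,G)$, and let $x^k$ and $y^k$ be the expected increments (3) of $F_k$ and $G_k$ along it. They are feasible by Lemma 2.1, and they sum to $x^*$ and $y^*$. This proves (8) and the final assertion.

Since $2(a\wedge b)=a+b-|a-b|$, formula (4) gives

$$c_{sys}=\frac{F(S)+G(S)}2-\Delta(F,G),\qquad c_k=\frac{F_k(S)+G_k(S)}2-\Delta(F_k,G_k).$$

Summing over $k$ and subtracting gives the equality in (9), and $\Delta(F,G)\ge0$ gives its upper bound. This step is the same as in Ghamami and Glasserman (2019). The lower bounds in (9) and (10) hold because dealer $k$ pays at least $c_k$ under any allocation.

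For the upper bound in (10), fix $k$. Write $C_{k-1}=C'\cup C''$, where $C'$ has been assigned to the first channel and $C''$ to the second. On subsets of $R=S\setminus C_{k-1}$, the functions

$$f(A)=F_k(C'\cup A)-F_k(C'),\qquad g(A)=G_k(C''\cup A)-G_k(C'')$$

are normalized and submodular, and

$$\bar c_k=F_k(C')+G_k(C'')+\min_{A\subseteq R}\{f(A)+g(R\setminus A)\}.$$

Take the random ordering of $R$ constructed for $(f,g)$, or the empty ordering if $R=\emptyset$. Extend it to $S$ by placing $C'$ before it and $C''$ after it, each in a fixed order. Let $x\in B(F_k)$ and $y\in B(G_k)$ be the expected increments along the extended ordering. On $R$ they coincide with the maximizing pair (6) for $(f,g)$. Lemma 2.1 also gives $x(C')=F_k(C')$ and $y(C'')=G_k(C'')$. Hence

$$\begin{aligned}
\bar c_k&=x(C')+y(C'')+\sum_{i\in R}x_i\wedge y_i\\
&\le\sum_{i\in S}x_i\wedge y_i+\sum_{i\in C_{k-1}}|x_i-y_i|\ \le\ c_k+\delta_k(C_{k-1}).
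\end{aligned}$$

The last step uses (2) and the vanishing of $x$ and $y$ outside $S_k$. Summing over $k$, with $C_0=\emptyset$, proves (10). □
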